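# On the logarithmic concavity of convolution powers

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines how much logarithmic concavity a density gains when it is convolved with itself. Prékopa proved that convolution preserves logarithmic concavity [16, Theorem 7]. To obtain strict inequalities, he assumed that the density is already strictly logarithmic concave [16, Theorems 4 and 5]. We show that the $N$-fold convolution of any logarithmic concave density in $R^n$ has a prescribed curvature once $N$ exceeds a constant multiple of $\sqrt n$. Examples show that neither this threshold nor the order of the error can be improved.

We write *log-concave* for logarithmic concave. Let $f$ be a log-concave probability density in $R^n$, let $D$ be the interior of $\{f>0\}$, and let $f_N$ be the convolution of $N$ copies of $f$. For $x\in D$ put
$$u_N(x)=-\frac1N\log f_N(Nx),\qquad \Phi(x)=\sup_\theta\,[\langle\theta,x\rangle-\Lambda(\theta)],\qquad \Lambda(\theta)=\log\int e^{\langle\theta,z\rangle}f(z)\,dz .$$
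Prékopa's theorem says that $u_N$ is convex. The function $\Phi$ is the Cramér transform of $f$.

For $x\in D$ let $f^x(z)=e^{\langle\theta,z\rangle-\Lambda(\theta)}f(z)$, where $\theta=\nabla\Phi(x)$. This density has barycenter $x$, and its covariance matrix is the inverse of the Hessian $\Phi''(x)$ (see [2, Chapter 9]). In particular, $\Phi''$ is positive definite even if $f$ is constant in $D$.

The letters $c,C$ denote positive absolute constants which may change from line to line. Symmetric matrices are compared as quadratic forms.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $f$ is a log-concave probability density in $R^n$ and $N\ge C\sqrt n$, then $u_N$ is twice continuously differentiable in $D$, and for every $x\in D$*
$$\Big(1-\frac{C\sqrt n}{N}\Big)\Phi''(x)\le u_N''(x)\le\Big(1+\frac{C\sqrt n}{N}\Big)\Phi''(x).\tag{1.1}$$

Let $\delta(n,N)$ be the least $\delta\ge0$ such that $u_N-(1-\delta)\Phi$ is convex in $D$ for every log-concave probability density in $R^n$. In this notation, Prékopa's theorem gives $\delta(n,N)\le1$.

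**Theorem 2.** *For all $n,N\ge1$ we have*
$$c\min\Big(1,\frac{\sqrt n}N\Big)\le\delta(n,N)\le C\min\Big(1,\frac{\sqrt n}N\Big),\tag{1.2}$$
$$\delta(n,N)\ge1-\frac{CN^2}{n}.\tag{1.3}$$

Thus $\delta(n,N)\to0$ if and only if $N/\sqrt n\to\infty$. If $N/\sqrt n\to0$, then the bound $\delta\le1$ is asymptotically the best possible. Strict logarithmic concavity, without a numerical bound, holds for every $N\ge2$ (Theorem 7).

Brascamp and Lieb [4] showed that positive lower bounds for the Hessians of the negative logarithms pass from the factors to a convolution. This gives nothing for uniform densities. On the line, uniform comparisons of $u_N''$ with $\Phi''$ are known as local Cramér theorems. They were proved by Grunewald, Otto, Villani and Westdickenberg [10] for perturbed quadratic potentials, and by Menz and Otto [13] for perturbed uniformly convex ones. These are the closest predecessors of Theorem 1.

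The values of $f_N$ are the subject of the saddlepoint approximation (see Jensen [11]). In growing dimension, Katsevich [12] obtained a relative error of order $n^2/N$ near the barycenter, for a class containing the isotropic log-concave densities. Theorem 1 concerns second derivatives at every point of $D$, and it includes the range $\sqrt n\ll N\ll n$. In that range the saddlepoint formula itself can fail: for a product of exponential densities, Stirling's formula shows that it is off by a factor $e^{(1+o(1))n/(12N)}$.

Our proof uses no Fourier inversion. It rests on the fact that the conditional mean of one summand, given the sum, is the arithmetic mean. Its main external ingredient is the recently proved Kannan–Lovász–Simonovits inequality, (2.1) below.

**2. Auxiliary inequalities.** A probability measure is *isotropic* if its barycenter is $0$ and its covariance matrix is $I$. We write $\|\cdot\|$ for the operator norm. The following known results will be used.

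a) There is an absolute constant $P\ge1$ such that, for every log-concave probability measure $\nu$ and every locally Lipschitz $h\in L^2(\nu)$,
$$\operatorname{Var}_\nu h\le P\,\|\operatorname{Cov}\nu\|\int|\nabla h|^2d\nu .\tag{2.1}$$
This is Theorem 1.1 of Bizeul, Klartag and Lehec [3], which builds on work of Song and Zhang; see also [1].

b) If $\mu$ is isotropic and log-concave, then by Paouris' theorem [15]
$$\mu(|x|>r)\le e^{-cr}\qquad(r\ge C\sqrt n).\tag{2.2}$$

c) A log-concave density on the line with variance $1$ is at most $1$. If a seminorm of a log-concave random vector exceeds $r$ with probability at most $1/3$, then its fourth moment is at most $Cr^4$ (Borell's lemma). For both facts see [5].

d) The functions $\Lambda$ and $\Phi$ of a log-concave density are self-concordant (Bubeck and Eldan [6]). We need two standard consequences of this [14]. First, if $f$ is isotropic, then $(1-|x|)^2I\le\Phi''(x)\le(1-|x|)^{-2}I$ for $|x|<1$. Hence
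$$\|\Phi''(x)-I\|\le6|x|,\quad 0\le\Phi(x)\le2|x|^2,\quad\langle\nabla\Phi(x),x\rangle\le4|x|^2\qquad(|x|\le\tfrac12).\tag{2.3}$$
Second, let $F$ be $\Lambda$ or $\Phi$. If $\nabla F(y_0)=0$ and $\lambda=|F''(y)^{-1/2}\nabla F(y)|\le1/4$, then
$$|F''(w)^{1/2}(y-y_0)|\le2\lambda\qquad\text{for }w=y\text{ and for }w=y_0.\tag{2.4}$$

Let $y\in D$ and $A=\Phi''(y)^{-1/2}$. If $X$ has density $f^y$, then $A^{-1}(X-y)$ has an isotropic log-concave density $\tilde f$. We call it the *normalization of $f$ at $y$*. Exponential factors commute with convolution, so the functions belonging to $\tilde f$ are, up to additive constants,
$$\tilde u_N(h)=u_N(y+Ah)-\langle\nabla\Phi(y),Ah\rangle,\qquad\tilde\Phi(h)=\Phi(y+Ah)-\langle\nabla\Phi(y),Ah\rangle .\tag{2.5}$$
It is therefore enough to prove (1.1) for isotropic densities at $x=0$.

We call $f=e^{-V}$ *regular* if $V$ is smooth and $aI\le V''\le bI$ for some positive $a,b$. None of our absolute constants depends on $a$ or $b$. Normalizations of regular densities are regular. For regular $f$ we have $D=R^n$ and $aI\le\Phi''\le bI$, and Gaussian decay justifies the differentiations under the integral sign below.

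For regular $f$, the function $u_N-\Phi$ is bounded. Indeed,
$$e^{-N(u_N-\Phi)(y)}=(f^y)_N(Ny).$$
The right hand side is at most $\sup f^y\le(b/2\pi)^{n/2}$. By Jensen's inequality it is at least $e^{-H}$, where $H\le\frac n2\log(2\pi eN/a)$ is the entropy of $(f^y)_N$.

We also need two elementary bounds. For regular isotropic $f$,
$$\|\Phi''(x)\|\le18\,e^{2\Phi(x)},\qquad\int|\nabla f|\le12n .\tag{2.6}$$

For the first, fix a unit vector $v$ and let $\sigma^2$ be the variance of $t=\langle z,v\rangle$ under $f^x$. The number $\Phi(x)$ is the relative entropy of $f^x$ with respect to $f$, so it is at least the relative entropy of the corresponding laws of $t$. By c), the latter is at least $-\frac12\log(2\pi e\sigma^2)$. Thus $\sigma^{-2}\le18e^{2\Phi(x)}$.

For the second, consider the barycenters of the probability densities not exceeding $2f$. They form a compact convex set. Its support function at $v$ is $\int|t-\operatorname{med}t|f$, which is at least $1/4$ by c). Hence the set contains every $y$ with $|y|\le1/4$. If $V$ is minimal at $z_0$, then
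$$\int(V-\min V)f\le\int\langle\nabla V,z-z_0\rangle f=n.$$
Jensen's inequality now gives $V(y)\le\min V+2n$ for $|y|\le1/4$. By convexity, $\langle\nabla V(z),y\rangle\le2n+\langle\nabla V(z),z\rangle$ for these $y$. Taking the maximum in $y$ and integrating against $f$ gives the bound.

The following perturbation estimate will be used several times.

**Theorem 3.** *For every $L\ge1$ there is a constant $C_L$ with the following property. Let $\mu$ be an isotropic log-concave measure in $R^n$, let $M\ge C_L\sqrt n$, and let $Q\ge0$ be a smooth convex function on $R^n$ such that*
$$Q(x)\le L(|x|^2+n)/M\qquad(|x|\le M/2).$$
*Put $Z=\int e^{-Q}d\mu$ and $d\nu=Z^{-1}e^{-Q}d\mu$. Then $Z\ge\frac12e^{-\sqrt n}$, and each of the numbers*
$$\big\|\sqrt{d\nu/d\mu}-1\big\|_{L^2(\mu)},\qquad\Big|\int x\,d\nu\Big|,\qquad\|\operatorname{Cov}\nu-I\|$$
*is at most $C_L\sqrt n/M$. If $e^{\langle\theta,x\rangle}d\nu$ is a finite measure with barycenter $0$, then also $|\theta|\le C_L\sqrt n/M$.*

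Proof. In this proof the constants may depend on $L$. We take $M/\sqrt n$ sufficiently large. Since $\mu(|x|\le2\sqrt n)\ge3/4$, we have $Z\ge\frac34e^{-5Ln/M}\ge\frac12e^{-\sqrt n}$.

Let $|x|\le M/4$, and move from $x$ a distance $(|x|+\sqrt n)/2$ in the direction of $\nabla Q(x)$. Convexity and the two bounds on $Q$ give
$$|\nabla Q(x)|\le C(|x|+\sqrt n)/M .$$
Let $Q_0$ be the composition of $Q$ with the nearest point projection onto the ball $|x|\le M/4$. It satisfies the same gradient bound almost everywhere in $R^n$. By (2.2),
$$\int(e^{-Q/2}-e^{-Q_0/2})^2d\mu\le\mu(|x|>M/4)\le Z/M^2,\tag{2.7}$$
and likewise $\int e^{-Q_0}d\mu\le2Z$.

For a large constant $C_1$, (2.2) also gives $\int_{|x|>C_1\sqrt n}|x|^2d\mu\le Cne^{-\sqrt n}$. Splitting the integral at $|x|=C_1\sqrt n$, we obtain from (2.1)
$$\operatorname{Var}_\mu e^{-Q_0/2}\le\frac C{M^2}\int(|x|^2+n)e^{-Q_0}d\mu\le\frac{CnZ}{M^2}.$$
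Put $\varphi=\sqrt{d\nu/d\mu}$. The last inequality and (2.7) yield
$$\|\varphi-1\|^2_{L^2(\mu)}=2\Big(1-\int\varphi\,d\mu\Big)\le2\operatorname{Var}_\mu\varphi\le Cn/M^2 .$$

Let $t=\langle x,v\rangle$ with $|v|=1$. Since $\mu(|t|>2)\le1/4$, it follows that $\nu(|t|>2)\le1/3$. Both measures are log-concave, so by c) the fourth moments of $t$ are bounded under both. For $j=1,2$ we get
$$\Big|\int t^jd\nu-\int t^jd\mu\Big|\le\|\varphi-1\|_{L^2(\mu)}\big(\|t^j\|_{L^2(\nu)}+\|t^j\|_{L^2(\mu)}\big)\le C\sqrt n/M .$$
This proves the bounds on the barycenter and the covariance. The last assertion follows from (2.4), applied to the function $\Lambda$ of $\nu$ with $y=0$ and $y_0=\theta$. ∎

**3. One summand conditioned on the sum.** In this section $f$ is regular and isotropic, and $\mu$ is the measure it generates. The integer $M$ is such that
$$\varepsilon=\sqrt n/M$$
is smaller than a suitable absolute constant.

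Let $X_1,\dots,X_{M+1}$ be independent with density $f$. The conditional law $\nu$ of $X_1$, given that the sum is $0$, is
$$d\nu=\frac{e^{-W}d\mu}{f_{M+1}(0)},\qquad W(x)=-\log f_M(-x)=Mu_M(-x/M).\tag{3.1}$$
It is log-concave by Prékopa's theorem. By the symmetry of the summands,
$$\int x\,f(x)e^{-W(x-s)}dx=\frac{s}{M+1}\,f_{M+1}(s)\qquad(s\in R^n).\tag{3.2}$$
In particular, $\nu$ has barycenter $0$.

To apply Theorem 3 to $\nu$ we need a quadratic upper bound for $W$, which is not yet known. Such a bound is automatic at a point where $2\Phi$ plus a constant touches $u_M$ from above. We show that this point is close to the origin. The use of touching functions is borrowed from the maximum principle for elliptic equations.

**Theorem 4.** *Under these assumptions $|\nabla u_M(0)|\le C\varepsilon$, and for all $x\in R^n$*
$$\tfrac12\Phi(x)-C\varepsilon^2\le u_M(x)-u_M(0)\le2\Phi(x)+C\varepsilon^2 .\tag{3.3}$$

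Proof. Write $u=u_M$. Since $u-\Phi$ is bounded and $\Phi$ tends to infinity, $u-2\Phi$ attains its maximum at some point $y$. There $\nabla u(y)=2\nabla\Phi(y)$.

Let $\tilde f$ be the normalization of $f$ at $y$. By (2.5),
$$\theta:=\nabla\tilde u(0)=\Phi''(y)^{-1/2}\nabla\Phi(y).$$
The convexity of $u$ and the choice of $y$ give
$$0\le\tilde u(h)-\tilde u(0)-\langle\theta,h\rangle\le2\tilde\Phi(h)\qquad(h\in R^n).$$
Thus the convex function $Q(x)=M[\tilde u(-x/M)-\tilde u(0)]+\langle\theta,x\rangle$ is nonnegative. By (2.3) it is at most $4|x|^2/M$ for $|x|\le M/2$.

The measure (3.1) belonging to $\tilde f$ has density proportional to $e^{\langle\theta,x\rangle-Q(x)}\tilde f(x)$, and its barycenter is $0$. Theorem 3 gives $|\theta|\le C\varepsilon$. Then (2.4), applied to $\Phi$ with $y_0=0$, gives $|y|\le C\varepsilon$. Consequently, by (2.3), for every $x$
$$u(x)-2\Phi(x)\le u(y)\le u(0)+2\langle\nabla\Phi(y),y\rangle\le u(0)+C\varepsilon^2 .$$
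This is the upper bound in (3.3).

For a unit vector $v$ it follows that $\varepsilon\langle\nabla u(0),v\rangle\le u(\varepsilon v)-u(0)\le C\varepsilon^2$. Hence $|\nabla u(0)|\le C\varepsilon$. Applying this to every normalization of $f$, we find
$$\big|\Phi''(y)^{-1/2}(\nabla u(y)-\nabla\Phi(y))\big|\le C\varepsilon\qquad(y\in R^n).\tag{3.4}$$

Now let $y$ be a point where $u-\frac12\Phi$ is minimal. Then $\nabla u(y)=\frac12\nabla\Phi(y)$, and (3.4) and (2.4) again give $|y|\le C\varepsilon$. Therefore
$$u(x)-\tfrac12\Phi(x)\ge u(0)+\langle\nabla u(0),y\rangle-\tfrac12\Phi(y)\ge u(0)-C\varepsilon^2 .\qquad∎$$

**Theorem 5.** *Under the same assumptions, the measure (3.1) satisfies*
$$\big\|\sqrt{d\nu/d\mu}-1\big\|_{L^2(\mu)}\le C\varepsilon,\qquad\|\operatorname{Cov}\nu-I\|\le C\varepsilon,\tag{3.5}$$
$$\frac{d\nu}{d\mu}(x)=\frac{f_M(-x)}{f_{M+1}(0)}\le2\exp\Big(\sqrt n-\frac M2\Phi(-x/M)\Big),\tag{3.6}$$
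$$\int\|\Phi''(-x/M)-I\|^2d\nu(x)\le C\varepsilon^2 .\tag{3.7}$$

Proof. Put $Q=W-W(0)+Cn/M$, with the constant $C$ of (3.3). Then $Q(x)\ge\frac M2\Phi(-x/M)\ge0$. By (3.3) and (2.3), Theorem 3 applies to $Q$ with an absolute constant $L$. This proves (3.5) and (3.6).

By (2.3) and (3.5), the ball $|x|\le M/2$ contributes at most $Cn/M^2$ to (3.7). Outside this ball the integrand is at most $Ce^{4\Phi(-x/M)}$, by (2.6). Since $M\ge8$, (3.6) bounds the remaining contribution by $Ce^{\sqrt n}\mu(|x|>M/2)$. By (2.2) this is at most $C/M^2$. ∎

For exponential families on the line, estimates of the type (3.5) go back to Diaconis and Freedman [7].

**4. Proof of Theorem 1.** Fix $n$, and let $\eta_M$ be the supremum of $\|u_M''(0)-I\|$ over all regular isotropic densities in $R^n$. By (2.5), for every regular $f$ and every $x$,
$$(1-\eta_M)\Phi''(x)\le u_M''(x)\le(1+\eta_M)\Phi''(x).\tag{4.1}$$
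We show that each further summand reduces this error by a fixed factor, until it is of order $\sqrt n/M$.

**Theorem 6.** *There are absolute constants $0<\gamma<1/2$, $B$ and $C$ such that, if $M\ge C\sqrt n$ and $\eta_M<\infty$, then*
$$\eta_{M+1}\le(1-\gamma)\max(\eta_M,\,B\sqrt n/M).$$

Proof. Put $\gamma=1/(320P)$ and $\eta=\max(\eta_M,B\varepsilon)$. We shall take $B$ sufficiently large and $\varepsilon$ sufficiently small. Let $f$ be regular and isotropic. Expectations, variances and covariances refer to the measure $\nu$ of (3.1). By (3.5) we may assume that $\|\operatorname{Cov}\nu\|\le2$.

Fix a unit vector $v$ and put $t=\langle x,v\rangle$. For a matrix $R$ write $R_{vv}=\langle Rv,v\rangle$. At $s=0$, differentiate (3.2) once and the logarithm of $f_{M+1}(s)=\int f(x)e^{-W(x-s)}dx$ twice. This gives
$$\operatorname{Cov}(t,\partial_vW)=\frac1{M+1},\qquad u_{M+1}''(0)_{vv}=(M+1)\big(E\,W''_{vv}-\operatorname{Var}\partial_vW\big).\tag{4.2}$$

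Put
$$R(x)=MW''(x)-I=u_M''(-x/M)-I,\qquad r(x)=(1+\eta)\|\Phi''(-x/M)-I\| .$$
By (4.1) we have $\|R\|\le\eta+r$. By (3.7),
$$(Er^2)^{1/2}\le C(1+\eta)\varepsilon\le C(B^{-1}+\varepsilon)\eta\le\gamma\eta .\tag{4.3}$$

For either choice of sign, consider
$$h=\eta t\mp(M\partial_vW-t),\qquad\nabla h=(\eta I\mp R)v .$$
Since $Et^2=1+O(\varepsilon)$, the first identity in (4.2) gives
$$\operatorname{Cov}(t,h)=\eta Et^2\mp\Big(\frac M{M+1}-Et^2\Big)\ge\frac\eta2 .$$
Hence $\operatorname{Var}h\ge\eta^2/8$, and (2.1) gives $E|\nabla h|^2\ge\eta^2/(16P)$.

Let $R^0$ be obtained from $R$ by truncating its eigenvalues to $[-\eta,\eta]$. Then $\|R-R^0\|\le r$ and $0\le\eta I\mp R^0\le2\eta I$. Therefore
$$|\nabla h|^2\le4\eta(\eta\mp R^0_{vv})+2r^2\le4\eta(\eta\mp R_{vv}+r)+2r^2 .$$
Taking expectations and using (4.3), we obtain for both signs
$$\pm ER_{vv}\le\eta-\frac{\eta}{64P}+Er+\frac{Er^2}{2\eta}\le(1-3\gamma)\eta .\tag{4.4}$$

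The second identity in (4.2) can be written as
$$u_{M+1}''(0)_{vv}-1=ER_{vv}+\frac{1+ER_{vv}}M-(M+1)\operatorname{Var}\partial_vW .\tag{4.5}$$
The middle term lies between $0$ and $(1+\eta)\varepsilon\le\gamma\eta$. So (4.5) is at most $(1-\gamma)\eta$.

It remains to bound (4.5) from below. If $\eta\ge2$, the convexity of $u_{M+1}$ shows that it is at least $-1\ge-(1-\gamma)\eta$. If $\eta<2$, then by (2.1)
$$(M+1)\operatorname{Var}\partial_vW\le\frac CM\,E(1+\eta+r)^2\le\frac CM\le\frac{C\eta}B\le\gamma\eta .$$
Together with (4.4), this again gives the lower bound $-(1-\gamma)\eta$. ∎

We now need an initial bound, and a rough one is enough. Let $M_0=\lceil C\sqrt n\rceil$, where $C\ge1/\gamma$ is so large that Theorems 4–6 hold for $M\ge M_0$. Put $M_1=M_0+2$. For regular isotropic $f$, two applications of (3.6) give
$$\sup f_{M_0}\le2e^{\sqrt n}\sup f_{M_0+1}\le4e^{2\sqrt n}f_{M_1}(0).$$
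Since $\partial_v^2f_{M_1}=\partial_vf*\partial_vf*f_{M_0}$, Theorem 4 and (2.6) yield
$$0\le\frac{u''_{M_1}(0)_{vv}}{M_1}=(\partial_vu_{M_1}(0))^2-\frac{\partial_v^2f_{M_1}(0)}{f_{M_1}(0)}\le C+4(12n)^2e^{2\sqrt n}.$$
Thus $\eta_{M_1}\le e^{C\sqrt n}$.

For $M\ge M_0$ we have $(1-\gamma)/M\le1/(M+1)$. Induction with Theorem 6 therefore gives
$$\eta_N\le\max\big((1-\gamma)^{N-M_1}e^{C\sqrt n},\ B\sqrt n/N\big)\qquad(N\ge M_1).$$
If $N/\sqrt n$ exceeds a suitable absolute constant, the first term is at most $e^{-\gamma N/2}\le C/N$. This proves (1.1) for regular densities.

Finally, let $f$ be any isotropic log-concave density, and let $N\ge4$. Convolve $f$ with a narrow Gaussian density, multiply by a wide one, and restore total mass $1$ and isotropy. In this way we obtain regular isotropic densities $g_j\to f$ in $L^1$. They are bounded by a constant depending only on $n$.

By (2.6), the derivatives of $(g_j)_N$ of order at most three are bounded uniformly in $j$, because each differentiation can be put on a different factor. By the Arzelà–Ascoli theorem, $(g_j)_N\to f_N$ locally uniformly together with the first two derivatives. As $f_N(0)>0$, the inequality (1.1) at $x=0$ passes to the limit. By (2.5), Theorem 1 follows. ∎

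**5. Examples. Proof of Theorem 2.** The upper bound in (1.2) follows from Theorem 1 and the inequality $\delta\le1$. For the lower bounds we give two examples. In both, $n=m+1$, the points of $R^n$ are written as $z=(t,y)$ with $y\in R^m$, and $e_1=(1,0)$.

*First example: proof of* (1.3). We may assume that $a=m/N^2$ is larger than any prescribed constant. Let $f$ be proportional to the standard Gaussian density restricted to the convex body
$$K=\Big\{(t,y):\ |y|^2+\sqrt m\,|t|\le m-\frac m{2N}\Big\}.$$
Under $f$ the constraint forces $|t|$ to be small, so $\Phi$ grows rapidly in the direction $e_1$. Conditioning on the sum shortens the vectors $y$ so much that the constraint is hardly felt, so $u_N$ grows slowly.

Let $F$ be the distribution function of the $\chi^2$ law with $m$ degrees of freedom. Its density is log-concave. Hence, for $0<r\le m-m/(2N)$,
$$\frac{F'(r)}{F(r)}\ge(\log F')'(r)=\frac{m-2-r}{2r}\ge\frac1{8N}.$$
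The density of $t$ is proportional to $e^{-t^2/2}F(m-m/(2N)-\sqrt m|t|)$. Its product with $e^{\rho|t|}$, where $\rho=\sqrt a/8$, is therefore nonincreasing in $|t|$. Comparison with the two-sided exponential law gives $\Lambda(\rho e_1/2)\le\log(4/3)$. With $s=1/\rho\le1$ we have $se_1\in D$ and
$$\Phi(se_1)\ge\tfrac12-\log\tfrac43>\tfrac15,\qquad\Phi(0)=0 .\tag{5.1}$$

Let $G_1,\dots,G_N$ be independent standard Gaussian vectors, let $\bar G$ be their arithmetic mean, and put $Z_i=G_i-\bar G$. Then $f_N(Nse_1)$ equals a factor independent of $s$ times $e^{-Ns^2/2}q(s)$, where
$$q(s)=\Pr(se_1+Z_i\in K\ \text{for all } i).$$

For $0\le s\le1$, the set $K-se_1$ contains the symmetric convex set
$$K'=\Big\{|y|^2+\sqrt m(|t|+1)\le m-\frac m{2N}\Big\}.$$
For $Z_i=(t,y)$, the variable $|y|^2$ has mean $m-m/N$ and variance at most $2m$. It is independent of $t$, and $Et^2\le1$. By Chebyshev's inequality,
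$$p=\Pr(Z_i\notin K')\le3(\sqrt a/2-1)^{-2}\le C/a .$$

Royen's correlation inequality [17] states that symmetric convex sets are nonnegatively correlated under any centered Gaussian measure. It gives $q(s)\ge(1-p)^N$. Since $q(0)\le1$,
$$u_N(se_1)-u_N(0)\le s^2/2-\log(1-p)\le C/a .\tag{5.2}$$
The function $u_N-(1-\delta)\Phi$ is even. If it is convex, then it is minimal at $0$, and (5.1) and (5.2) give $1-\delta\le C/a$. This proves (1.3).

*Second example: the lower bound in* (1.2). Suppose first that $n\ge n_0$ and $N\ge C_0\sqrt n$, where $n_0$ and $C_0$ are large absolute constants. Put $\varepsilon=\sqrt n/N$ and $Y=(|y|^2-m)/\sqrt m$. Fix a smooth odd function $\beta\not\equiv0$, supported in $[-1,1]$ and nonnegative on $[0,1]$. Let $f$ be proportional to $e^{-V}$, where
$$V(t,y)=\tfrac12(t^2+|y|^2)-\alpha\,\beta(Y)\cos t .$$
On the set $|Y|\le1$, the first two derivatives of $Y$ are bounded independently of $m$. For small $\alpha$ we therefore have $\frac12I\le V''\le2I$, and the same bounds hold for $\Phi''$.

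Let $\mu_0$ have density proportional to $e^tf$. By symmetry, its barycenter is $se_1$ with $s>0$, and its covariance is $\operatorname{diag}(\sigma^2,\tau^2I)$ with $\sigma^2,\tau^2\in[\frac12,2]$. Also $\nabla\Phi(se_1)=e_1$.

At $\alpha=0$ the variables $t$ and $Y$ are independent under $\mu_0$, and
$$\frac d{d\alpha}\operatorname{Cov}_{\mu_0}(t,Y)=\operatorname{Cov}(t,\cos t)\,E[Y\beta(Y)]=-e^{-1/2}\sin1\cdot E[Y\beta(Y)].$$
By the central limit theorem this is at most $-c$ for large $m$. The second derivative in $\alpha$ is bounded uniformly in $m$, because the perturbation is bounded. We can thus fix a small absolute constant $\alpha>0$ such that
$$\operatorname{Cov}_{\mu_0}(t,Y)\le-c .\tag{5.3}$$

By symmetry and (3.4), $\nabla u_N(se_1)=(1+d)e_1$ with $|d|\le C\varepsilon$. We show that $d\le-c\varepsilon$. Put $w=z-se_1$ and
$$Q=Nu_N(se_1-w/N)+\langle w,e_1\rangle .$$
Theorem 1, (2.3), (2.5) and the bounds on $\Phi''$ give
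$$\|NQ''-\Phi''(se_1)\|\le C(\varepsilon+|w|/N),\qquad\|Q''\|\le C/N .$$
Hence $|\nabla Q|\le C(\varepsilon+|w|/N)$ and
$$Q=\text{const}-d\,t+\frac{(t-s)^2}{2N\sigma^2}+\frac{\sqrt m\,Y}{2N\tau^2}+Q_1,\qquad|\nabla Q_1|\le C\Big(\varepsilon+\frac{|w|}N\Big)\frac{|w|}N .\tag{5.4}$$

For $0\le\lambda\le1$ let $\mu_\lambda$ be the probability measure proportional to $e^{-\lambda Q}\mu_0$, and put $\psi(\lambda)=\int t\,d\mu_\lambda$. The measure $\mu_1$ is the law of one of $N+1$ summands, given that their arithmetic mean is $se_1$. Thus $\psi(0)=\psi(1)=s$.

After normalization at $se_1$ and addition of a constant, $Q$ is the function used in the proof of Theorem 5, with $M=N$. So Theorem 3 applies to $\lambda Q$. Together with c), it shows that $\|\operatorname{Cov}\mu_\lambda\|\le C$ and $\int|w|^4d\mu_\lambda\le Cn^2$.

Put $\bar Q=Q-\int Q\,d\mu_\lambda$. Applying (2.1) to $\bar Q$ and to $\bar Q^2$, we get
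$$\|\bar Q\|_{L^4(\mu_\lambda)}\le C\|\nabla Q\|_{L^4(\mu_\lambda)}\le C\varepsilon .$$
Consequently
$$|\psi''(\lambda)|=\Big|\int(t-\psi(\lambda))\,\bar Q^2d\mu_\lambda\Big|\le C\varepsilon^2 .$$
By Rolle's theorem, $\operatorname{Cov}_{\mu_0}(t,Q)=-\psi'(0)=O(\varepsilon^2)$.

We insert (5.4) into this covariance. The contribution of $Q_1$ is $O(\varepsilon^2)$ by (2.1), and that of the term with $(t-s)^2$ is $O(1/N)$. It follows that
$$d\,\sigma^2=\frac{\sqrt m}{2N\tau^2}\operatorname{Cov}_{\mu_0}(t,Y)+O\Big(\frac1N+\varepsilon^2\Big).$$
By (5.3), $d\le-c\varepsilon$ if $n_0$ and $C_0$ are large enough.

If the even function $u_N-(1-\delta)\Phi$ is convex, then its derivative at $se_1$ in the direction $e_1$ is nonnegative. This derivative equals $d+\delta$. Hence
$$\delta(n,N)\ge c\sqrt n/N\qquad(n\ge n_0,\ N\ge C_0\sqrt n).\tag{5.5}$$

It remains to remove the restrictions in (5.5). Taking products with Gaussian densities shows that $\delta(n,N)$ is nondecreasing in $n$. The exponential density on the half-line has $u_N''=(1-1/N)\Phi''$, so $\delta(n,N)\ge1/N$ in all cases.

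Put $k=\min(n,\lfloor N^2/C_0^2\rfloor)$. If $k\ge n_0$, then (5.5) in dimension $k$ gives the lower bound in (1.2). If $k<n_0$, then $n$ or $N$ is bounded by an absolute constant, and the bound $1/N$ suffices. ∎

**6. Strict logarithmic concavity.** By (1.3), a fixed number of summands guarantees no positive fraction of $\Phi''$ that is independent of the dimension. Two summands nevertheless suffice for strictness. For uniform densities and $N=2$, this is close to the theorem of Fáry and Rédei [9] on the uniqueness of the largest centrally symmetric subset of a convex body.

**Theorem 7.** *Let $f$ be a log-concave probability density in $R^n$ and let $N\ge2$. Then $f_N$ and its distribution function are strictly log-concave in $ND$.*

Proof. By [16, Theorem 5] it is enough to consider $f_N$. Suppose that $u_N$ is affine on a segment $[x-v,x+v]\subset D$ with $v\ne0$. On the subspace $z_1+\dots+z_N=0$ of $(R^n)^N$ define
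$$F_j(z)=\prod_{i=1}^Nf(x+jv+z_i)\qquad(j=-1,0,1).$$
Then
$$F_0\Big(\frac{z+z'}2\Big)^2\ge F_1(z)F_{-1}(z'),\qquad\Big(\int F_0\Big)^2=\int F_1\int F_{-1}.$$

This is the case of equality in the Prékopa–Leindler inequality. By Dubuc's theorem [8], $F_1$ is almost everywhere a constant multiple of a translate of $F_{-1}$. Both functions are invariant under permutations of the $z_i$, so both have barycenter $0$. The translation is therefore zero. Comparing integrals, we obtain $F_0^2=F_1F_{-1}$ almost everywhere.

It follows that the three open convex sets $\{z:\ x+jv+z_i\in D\text{ for all }i\}$ coincide. Call this set $\Omega$. By continuity $F_0^2=F_1F_{-1}$ throughout $\Omega$. Since each factor is log-concave, this forces
$$f(x+z_1)^2=f(x+z_1+v)f(x+z_1-v)\qquad(z\in\Omega).$$

The coincidence of the three sets also shows that $\Omega$ is invariant under addition of $\pm(v,-v,0,\dots,0)$. Starting from $0\in\Omega$, we find that $\log f(x+kv)$ is a finite affine function of the integer $k$. This is impossible, because an integrable log-concave function with positive integral tends to $0$ at infinity. ∎
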